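# The Pilot Threshold of Joint Channel-and-Data Estimation for Massive MIMO with Low-Precision ADCs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint channel-and-data (JCD) estimation shortens training in massive MIMO receivers with low-precision analog-to-digital converters (ADCs). This paper determines how short the training can be. We consider $K\to\infty$ users, proportionally many antennas, i.i.d. Rayleigh fading, a fixed signal-to-noise ratio (SNR), i.i.d. square-QAM pilots and data, and any fixed quantizer with a threshold at zero. Let $R_K$ be the mutual information per user with perfect channel knowledge. We prove that the Bayes-optimal estimator has an all-or-nothing transition at $(\log K)/R_K$ pilot symbols. Below this number, neither the channel nor the data can be estimated with nontrivial mean square error (MSE). Above it, the channel MSE vanishes whenever the data length $T_{\sf d}$ satisfies $T_{\sf d}/K\to\infty$. For $K\ll T_{\sf d}\le K^{2-\epsilon}$, we also give a one-pass algorithm whose channel MSE vanishes once the number of pilots is much larger than $(K^3/T_{\sf d})^{1/2}$. With fewer pilots by a power of $K$, all low-degree receivers, a standard proxy for efficient ones, fail. The proofs do not use the replica method.

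## I. Introduction

Coarse ADCs reduce the cost of a large antenna array but make its channel harder to learn. With one-bit ADCs and pilot-only estimation, training sequences tens of times longer than the number of users have been reported [2]; see also [3]. Wen, Wang, Jin, Wong, and Ting [1] addressed this problem by letting the unknown payload take part in channel estimation. They approximated the Bayes-optimal JCD estimator by message passing and predicted its performance by the replica method.

The question behind that work is how many pilots remain necessary once the data are used optimally. The analysis in [1] cannot settle it, because the number of pilots there is always proportional to $K$. Replica formulas of that type have also been found to be inexact for matrix products of extensive rank [4].

The closest results come from two other areas. In independent component analysis, the mixing matrix is identifiable up to a relabeling of the sources [5], a fact that also underlies blind MIMO decoding [6]. For unquantized square mixtures, Auddy and Yuan [7] showed that linearly many samples suffice statistically, whereas low-degree methods need quadratically many. Anandkumar, Ge, and Janzamin [8] initialized tensor power iterations with labeled samples. In database alignment, a hidden permutation of $K$ records is mostly recovered when each record carries slightly more than $\log K$ nats [9]. Thresholds for shuffled regression are given in [10]. Our setting differs in that every user's pilots interfere with all the others, the mixing matrix is unknown, and the receiver may see only signs.

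Under the model of Section II, the contributions are as follows.

- We show that the Bayes-optimal JCD estimator has a sharp threshold at $(\log K)/R_K$ pilots for the whole cell, provided that $T_{\sf d}/K\to\infty$. The quantizer, the SNR, the constellation, and the antenna ratio enter only through $R_K$. The result holds even with more users than antennas.

- For $K\ll T_{\sf d}\le K^{2-\epsilon}$, we give an algorithm that estimates the channel consistently from $T_{\sf t}\gg(K^3/T_{\sf d})^{1/2}$ pilots. It uses only sign bits and has the complexity order of matched filtering.

- In the same range, we prove that this pilot length is optimal among low-degree receivers, up to an arbitrarily small power of $K$. Relative to this class, the Bayes-optimal estimator needs exponentially fewer pilots.

*Notations*—Logarithms are natural. $\mathsf H(\cdot)$ and $I(\cdot;\cdot)$ denote entropy and mutual information, and $\Phi$ is the Gaussian distribution function. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{\sf F}$ the Frobenius norm, and $\circ$ the entrywise product. We write $a\ll b$ for $a/b\to0$. Positive constants $c,C$ do not depend on $K$ and may change from line to line.

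## II. System Model

We use the uplink model of [1]. A base station with $N$ antennas receives $T=T_{\sf t}+T_{\sf d}$ symbols from each of $K$ users and observes

$$\widetilde{\mathbf Y}=\mathsf Q_c\Big(\tfrac1{\sqrt K}\mathbf H\mathbf X+\mathbf W\Big),\qquad \mathbf X=[\mathbf X_{\sf t}\ \ \mathbf X_{\sf d}].\tag{1}$$

The matrices $\mathbf H,\mathbf X,\mathbf W$ are independent and have i.i.d. entries. Those of $\mathbf H$ are $\mathcal N_{\mathbb C}(0,1)$, and those of $\mathbf W$ are $\mathcal N_{\mathbb C}(0,\sigma^2)$. Those of $\mathbf X$ are uniform on a unit-power square QAM constellation $\mathcal X$ with $M$ points. The receiver knows these distributions and the pilots $\mathbf X_{\sf t}\in\mathcal X^{K\times T_{\sf t}}$.

The map $\mathsf Q_c$ quantizes real and imaginary parts separately. It has finitely many thresholds, one of which is zero, as do all the uniform quantizers in [1]. The quantizer, $\mathcal X$, and $\sigma>0$ are fixed, while $K\to\infty$ and $N/K\to\alpha\in(0,\infty)$.

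The sign bits of one slot can be written in real form as

$$y=\operatorname{sign}(Ax+\sigma w),\qquad A=\frac1{\sqrt K}\begin{bmatrix}\operatorname{Re}\mathbf H&-\operatorname{Im}\mathbf H\\ \operatorname{Im}\mathbf H&\operatorname{Re}\mathbf H\end{bmatrix}.\tag{2}$$

Here $w$ is standard Gaussian, and $x\in\mathbb R^{2K}$ stacks the real and imaginary parts of the symbols, multiplied by $\sqrt2$. The entries of $x$ are i.i.d., symmetric, and bounded. They have unit variance and fourth cumulant $\kappa<0$.

## III. JCD Estimation with Few Pilots

### A. Bayes-Optimal Estimator

Performance is measured by

$$\mathsf{mse}(\mathbf H)=\frac{\mathsf E\|\widehat{\mathbf H}-\mathbf H\|_{\sf F}^2}{NK},\qquad \mathsf{mse}(\mathbf X_{\sf d})=\frac{\mathsf E\|\widehat{\mathbf X}_{\sf d}-\mathbf X_{\sf d}\|_{\sf F}^2}{KT_{\sf d}}.$$

The zero estimator achieves the value $1$. The Bayes-optimal estimator is the posterior mean given $(\widetilde{\mathbf Y},\mathbf X_{\sf t})$.

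Let $\mathcal G$ be the group of $K\times K$ permutation matrices whose nonzero entries are replaced by elements of $\{\pm1,\pm\mathsf j\}$. The data phase has the same law under $\mathbf H$ and $\mathbf Hg$ for every $g\in\mathcal G$. The pilots must therefore supply at least the missing labels, which have entropy $\log|\mathcal G|=K\log K+O(K)$.

### B. Cumulant-Based JCD Algorithm

The following algorithm starts from the pilot correlator and applies a cubic iteration of the FastICA type [11], without whitening. Put

$$P=\min(T_{\sf t},K),\quad q=\Big(\frac PK\sqrt{\frac K{T_{\sf d}}}\Big)^{1/2},\quad S=\lfloor\log_2(1/q)\rfloor,\quad n_s=\lfloor2^{-s-2}T_{\sf d}\rfloor .$$

**Algorithm 1.** Form disjoint batches $s=0,\dots,S$, where batch $s$ has $n_s$ pairs $(y,y')$ of data slots. For each user $j$:

1. Compute $r=P^{-1}\sum_{t\le P}x_{jt}y_t$ from the pilots, and set $v=r/\max(\|r\|,\sqrt{K/P})$.
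2. For $s=0,\dots,S$, compute
$$r=\frac1{n_s}\sum_{\text{batch }s}y\,\big[3(v^Ty)(v^Ty')^2-(v^Ty)^3\big]$$
and set $v=r/\max(\|r\|,\sqrt{K/n_s})$.
3. Output $\sqrt N\,v$, read as a complex vector, as column $j$ of $\widehat{\mathbf H}$.

Each slot is used at most once per user, so the cost is $O(NKT)$ operations.

### C. Low-Degree Receivers

A receiver has *degree at most $D$* if each of its outputs is a sum of terms, each depending on at most $D$ of the $2NT$ real ADC outputs. The terms may depend arbitrarily on $\mathbf X_{\sf t}$, and their number is unrestricted. The class contains all polynomials of degree $D$ in $\widetilde{\mathbf Y}$. Failure of such estimators at degree much larger than $\log K$ is a standard form of evidence for computational hardness [12].

## IV. Performance Analysis

### A. Parameter of the Threshold

For a single slot $(\mathbf x,\widetilde{\mathbf y})$ of (1), define

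$$R_K=\frac1K\,I(\mathbf x;\widetilde{\mathbf y}\mid\mathbf H).$$

This is the rate per user with perfect channel state information (CSI) at the receiver. Appendix A shows that $c\le R_K\le\log M$ for large $K$. For the real-valued analogue of (1), the limit of $R_K$ is given by a scalar formula [13], which we do not need.

### B. Analytical Results

**Proposition 1.** *Fix $\epsilon\in(0,1)$. The Bayes-optimal estimator behaves as follows.*

*(a) If $T_{\sf t}\le(1-\epsilon)(\log K)/R_K$, then $\mathsf{mse}(\mathbf H)\to1$ and $\mathsf{mse}(\mathbf X_{\sf d})\to1$, whatever the value of $T_{\sf d}\ge1$.*

*(b) If $T_{\sf t}\ge(1+\epsilon)(\log K)/R_K$ and $T_{\sf d}/K\to\infty$, then $\mathsf{mse}(\mathbf H)\to0$. Moreover, for each data slot $t$,*

$$\tfrac1K\,I(\mathbf x_t;\mathbf H\mid\widetilde{\mathbf Y},\mathbf X_{\sf t})\to0.\tag{3}$$

*Proof:* See Appendix B.

Equation (3) says that the JCD posterior of a data vector is within $o(1)$ nats per user, in expected relative entropy, of its posterior under perfect CSI.

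The proof has two parts. First, the data determine $\mathbf H$ up to $\mathcal G$. Second, each pilot slot removes $KR_K-o(K)$ nats of label uncertainty until almost none is left. The second part does not follow from the usual random-coding argument, because a wrong labeling reuses the sequences that were actually transmitted. We control this dependence by showing that two likely labelings differ by a permutation with few cycles.

**Proposition 2.** *Fix $\epsilon>0$. Suppose that $K\ll T_{\sf d}\le K^{2-\epsilon}$ and $T_{\sf t}^2T_{\sf d}/K^3\to\infty$. Then Algorithm 1 achieves $\mathsf{mse}(\mathbf H)\to0$.*

*Proof:* See Appendix C.

**Proposition 3.** *Fix $\epsilon>0$. Suppose that $K\le T_{\sf d}\le K^{2-\epsilon}$ and $T_{\sf t}^2T_{\sf d}\le K^{3-\epsilon}$. There is $c=c(\epsilon)>0$ such that every receiver of degree at most $K^c$ has $\mathsf{mse}(\mathbf H)\ge1-o(1)$ and $\mathsf{mse}(\mathbf X_{\sf d})\ge1-o(1)$.*

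*Proof:* See Appendix D.

**Example 1** (Pilot-only scheme). Without quantization, the pilot-only MSE is $K^{-1}\mathsf E\operatorname{tr}(\mathbf I+\mathbf X_{\sf t}\mathbf X_{\sf t}^H/(K\sigma^2))^{-1}$. By Jensen's inequality, this is at least $(1+T_{\sf t}/(K\sigma^2))^{-1}$. A vanishing MSE therefore requires $T_{\sf t}\gg K$. Revealing the data and applying the same bound shows that JCD estimation requires $T\gg K$. Thus the block-length condition in Proposition 1(b) cannot be removed.

**Example 2** (QPSK). With QPSK, no fixed pilot matrix in $\mathcal X^{K\times T_{\sf t}}$ improves the threshold for a vanishing MSE. Write $\mathbf H=\bar{\mathbf H}\Pi$ with $\Pi$ uniform on $\mathcal G$, and reveal $\bar{\mathbf H}$. For every pilot column $\mathbf x$, the vector $\Pi\mathbf x$ is uniform on $\mathcal X^K$, so each pilot slot carries at most $KR_K$ nats about $\Pi$. The columns of $\bar{\mathbf H}$ are nearly orthogonal, so $\mathsf{mse}(\mathbf H)\to0$ identifies all but $o(K)$ labels. Fano's inequality then gives $T_{\sf t}R_K\ge(1-o(1))\log K$.

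## V. Discussions

### A. Three Training Scales

For $K\ll T_{\sf d}\le K^{2-\epsilon}$, the pilot lengths needed for a vanishing channel MSE are as follows.

| Receiver | Pilot length |
|---|---|
| Pilot-only | $\gg K$ is necessary |
| Algorithm 1 | $\gg(K^3/T_{\sf d})^{1/2}$ is sufficient |
| Low-degree | $(K^3/T_{\sf d})^{1/2}K^{-o(1)}$ is necessary |
| Bayes-optimal | $(1+o(1))(\log K)/R_K$ is the threshold |

In the notation $\beta_{\sf t}=T_{\sf t}/K$ and $\beta_{\sf d}=T_{\sf d}/K$ of [1], the algorithm is governed by the product $\beta_{\sf t}^2\beta_{\sf d}$. Quadrupling the data length halves the training it needs.

### B. Scope of the Results

The finite constellation matters. With Gaussian data, the posterior of $\mathbf H$ is invariant under all unitary maps that fix the pilot columns. The posterior mean then vanishes on the orthogonal complement of those columns, so $\mathsf{mse}(\mathbf H)\ge1-T_{\sf t}/K$ for every $T_{\sf d}$.

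Proposition 3 is a theorem about low-degree receivers, and only evidence about general polynomial-time receivers. It requires a margin of a power of $K$, so it does not cover fixed $\beta_{\sf t}$ and $\beta_{\sf d}$. We do not claim that the message-passing algorithm of [1] belongs to this class.

## VI. Conclusion

In the i.i.d. Rayleigh model with QAM inputs and blocks much longer than $K$, optimal JCD estimation needs pilots only to label the users. The required number is $(\log K)/R_K$, even with one-bit ADCs. For blocks up to $K^{2-\epsilon}$, low-degree receivers need about $(K^3/T_{\sf d})^{1/2}$ pilots, and a one-pass algorithm attains this scale. Unequal large-scale fading and the computational threshold for longer blocks are not treated here.

## Appendix A: Fourth Cumulants of the Sign Bits

Fix a small $\delta>0$. Call $\mathbf H$ *regular* if:

- $\|A\|\le C$ and $\|A\circ A\circ A\|\le K^{-1+\delta}$;
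- all entries of $A$, $AA^T-I$, $A^TA-(N/K)I$, and $AA^TA$ are at most $K^{-1/2+\delta/2}$ in modulus.

This holds with probability tending to one by standard Gaussian estimates. For $AA^TA$, use that each column of $\mathbf H\mathbf H^H\mathbf H$ has a uniformly distributed direction. For $A\circ A\circ A$, use that each of its four blocks has independent centered entries of order $K^{-3/2}$.

We condition on a regular $\mathbf H$. Write $\xi\prec t$ if $\|\xi\|_{L^p}\le C_pK^{b\delta}t$ for all $p$, with a numerical constant $b$ independent of $p$ and $\delta$.

Let $z=Ax$ and $\varphi(s)=2\Phi(s/\sigma)-1$, so that $\mathsf E[y_i\mid x]=\varphi(z_i)$. For a standard normal $g$, put $\gamma=\mathsf E\varphi'(g)>0$ and $\gamma_i=\mathsf E\varphi'(\|A_{i\cdot}\|g)$. Let $\tilde A=\operatorname{diag}(\gamma_i)A$, with columns $\tilde a_j$. Regularity gives

$$\|\tilde A-\gamma A\|\prec K^{-1/2}.\tag{4}$$

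A *linear statistic* is a sum $L=\sum_ic_if(z_i)$, where $f$ and its derivatives are bounded. Allow each coordinate of $x$ to have its original law, to be standard Gaussian, or, for at most one coordinate, to be zero. Then

$$L-\mathsf EL\prec\|c\|,\qquad \mathsf Ef(z_i)-\mathsf Ef(\|A_{i\cdot}\|g)\prec K^{-1}.\tag{5}$$

For the first bound, resampling $x_j$ by an increment $\Delta_j$ changes $L$ by $\Delta_j\partial_jL+O(\Delta_j^2\sum_i|c_i|A_{ij}^2)$. We have $\|\nabla L\|\le C\|c\|$ and $\|A\circ A\|\le C$. Now apply the Efron–Stein moment inequality [14], which bounds $\|L-\mathsf EL\|_{L^p}$ by $C_p$ times the $L^p$ norm of the root sum of squares of these changes. The second bound follows by replacing the coordinates with Gaussians one at a time, since three moments agree and $\sum_jA_{ij}^4\prec K^{-1}$.

For the original bounded $x$, the first argument loses no power of $K$. Conditional independence of the $y_i$ and a Taylor expansion in $x_j$ then give, for every fixed vector $d$,

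$$\|d^Ty\|_{L^p}\le C_p\|d\|,\qquad \|\mathsf E[x_jy]-\tilde a_j\|\prec K^{-1}.\tag{6}$$

In particular, $\tilde a_j^Ty$ has bounded variance and correlation at least $c$ with $x_j$. Pinsker's inequality gives $I(x_j;y\mid\mathbf H)\ge c$. Summing over the independent $x_j$ proves $R_K\ge c$.

**Lemma 1.** *Let $\|u\|,\|v\|\le1$ and $\|v\|_\infty\prec K^{-1/2}$. Define*

$$\mathcal R=\operatorname{cum}(u^Ty,v^Ty,v^Ty,v^Ty)-\kappa\sum_j(u^T\tilde a_j)(v^T\tilde a_j)^3 .$$

*(i) If $u=v$, then $\mathcal R\prec K^{-1/2}$.*

*(ii) If $\|A\tilde A^Tv\|_\infty\prec K^{-1/2}$, then $\mathcal R\prec K^{-1}$.*

*Proof:* Put $(c^1,\dots,c^4)=(u,v,v,v)$. For $B\subset\{1,\dots,4\}$, the joint cumulant of $((c^a)^Ty)_{a\in B}$ given $x$ is a linear statistic $L_B$. Its coefficient vector $c^B$ is the entrywise product of the $c^a$, $a\in B$. For singletons, $f=\varphi$. For $|B|\ge2$, we have $\|c^B\|_1\le1$ and $\|c^B\|\prec K^{-(|B|-1)/2}$.

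*Step 1: Replacing $x$ by a Gaussian vector.* Let $\Psi(x)=\mathsf E[(u^Ty)(v^Ty)^3\mid x]$. This is the sum, over partitions of $\{1,\dots,4\}$, of the products $\prod_BL_B$. We replace the coordinates one at a time, expanding around $x_j=0$ at step $j$.

For a singleton with coefficient vector $c$, the derivative $\partial_j^rL$ is a linear statistic with coefficients $c_iA_{ij}^r$. By (5), it fluctuates by $\prec K^{-r/2}$. Its mean is zero for even $r$, because $\varphi$ is odd. Up to errors $\prec K^{-1}$ and $\prec K^{-2}$ respectively, its mean is $c^T\tilde a_j$ for $r=1$ and

$$e_j^c=\sum_ic_iA_{ij}^3\,\mathsf E\varphi'''(\|A_{i\cdot}\|g)$$

for $r=3$. Regularity gives $\|e^c\|\prec K^{-1}$. Hence

$$\beta_j=K^{-1/2}+\sum_{c\in\{u,v\}}\big(|c^T\tilde a_j|+K|e_j^c|\big)\quad\text{satisfies}\quad\sum_j\beta_j^2\prec1 .$$

We also have the deterministic bound $\partial_j^rL_B\prec\|c^B\|_1K^{-r/2}$. Together these give, for every $B$,

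$$L_B\prec1,\quad\partial_jL_B\prec\beta_j,\quad\partial_j^2L_B\prec K^{-1},\quad\partial_j^3L_B\prec K^{-1}\beta_j,\quad\partial_j^rL_B\prec K^{-2}\ \ (r=4,5,6).$$

The bounds for $r=5,6$ hold at every $x$. By Taylor's theorem, the others hold at $x_j=t$ up to a polynomial factor in $|t|$.

Every term of $\partial_j^4\Psi$ and $\partial_j^6\Psi$ is therefore $\prec K^{-1}\beta_j^2$, except the term $24\,\partial_jL_{\{1\}}(\partial_jL_{\{2\}})^3$ of $\partial_j^4\Psi$. The expectation of that term is $24(u^T\tilde a_j)(v^T\tilde a_j)^3$, with an error $\prec K^{-1}\beta_j^2$.

The moments of $x_j$ up to order five agree with the Gaussian ones, except that the fourth differs by $\kappa$. Summing over $j$, the original $\mathsf E\Psi$ exceeds its Gaussian value by $\kappa\sum_j(u^T\tilde a_j)(v^T\tilde a_j)^3$, with an error $\prec K^{-1}$. The same expansion changes the second moments by $\prec K^{-1}$. It remains to bound the cumulant for Gaussian $x$.

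*Step 2: Gaussian $x$.* By the law of total cumulance, the cumulant is the sum over partitions of the joint cumulants of the $L_B$. Partitions with one block contribute at most $C\|v\|_\infty^2\prec K^{-1}$. Those with two blocks contribute $\prec K^{-1}$ by (5).

For three or four blocks, we use the tree formula [15]. It expresses a joint cumulant of smooth functions of a standard Gaussian vector as a sum over spanning trees. Each edge $ab$ applies $\nabla_a\cdot\nabla_b$ to the product of the functions. The result is averaged over jointly Gaussian arguments, each of which is marginally standard.

A leaf $B$ supplies the vector $w_B=AA^T(c^B\circ f'(z))$, with $\|w_B\|\le C\|c^B\|$. A star with center $B_0$ and a path $B_1B_2B_3B_4$ are bounded, respectively, by

$$C\sum_i|c_i^{B_0}|\prod_{\text{leaves }B}|w_{B,i}|\qquad\text{and}\qquad C\|w_{B_1}\circ c^{B_2}\|\,\|c^{B_3}\circ w_{B_4}\|.$$

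In case (i), every inner vertex has $\|c^B\|_\infty\prec K^{-1/2}$, which proves the claim.

In case (ii), consider a leaf with coefficient vector $v$. The vector $w_B$ has mean $A\tilde A^Tv$, so (5) gives $\|w_B\|_\infty\prec K^{-1/2}$. Thus each singleton $v$ supplies a vector with supremum norm $\prec K^{-1/2}$, whether it is a leaf or an inner vertex.

- In a four-vertex star, bound two such vectors in supremum norm.
- In a three-vertex star, bound one in supremum norm, and use that the block of size two has Euclidean norm $\prec K^{-1/2}$.
- In the path, each of the two factors contains such a vector.

Each tree is therefore $\prec K^{-1}$. ∎

## Appendix B: Proof of Proposition 1

### A. The Data Determine the Channel up to Labels

**Lemma 2.** *If $T_{\sf d}/K\to\infty$, there is an estimator $\widehat{\mathbf H}$, depending only on the data-phase outputs $\widetilde{\mathbf Y}_{\sf d}$, with $\|\widehat{\mathbf H}\|\le C\sqrt K$ and $\mathsf E\min_{g\in\mathcal G}\|\mathbf H-\widehat{\mathbf H}g\|_{\sf F}^2=o(K^2)$.*

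*Proof:* As in [7], we estimate kurtosis robustly on a net. Let $V=\{v:\|v\|\le1,\ \|v\|_\infty\le K^{-1/2+\delta}\}$. For regular $\mathbf H$, this set contains the normalized columns $a_j$ of $A$. By Lemma 1(i) and (4), uniformly on $V$,

$$\frac{\operatorname{cum}_4(v^Ty)}{\kappa\gamma^4\alpha^2}=F(v)+o(1),\qquad F(v)=\sum_j(v^Ta_j)^4 .$$

The indices with $|v^Ta_j|\le K^{-1/8}$ contribute $o(1)$ to $F(v)$. There are $O(K^{1/4})$ other indices, and the Gram matrix of the corresponding $a_j$ has norm $1+o(1)$. Hence

$$\max_j(v^Ta_j)^4\le F(v)\le\max_j(v^Ta_j)^2+o(1).$$

Fix a small $\eta>0$ and an $\eta$-net in $V$ of size at most $(3/\eta)^{2N}$. The statistic $(v^Ty)^4-3(v^Ty)^2(v^Ty')^2$ is unbiased for the cumulant and has bounded variance by (6). Split the data pairs into $C_\eta K$ groups, whose sizes tend to infinity, and take the median of the group means. By the Chebyshev and Hoeffding inequalities, this estimates $F$ to within $\eta$ on the whole net, with probability tending to one.

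Accept the net points whose estimate is at least $1-5\eta$. The net point nearest to each $a_j$ is accepted, and every accepted point is within $C\sqrt\eta$ of some $\pm a_j$. As complex vectors, the $\pm a_j$ are the normalized user channels multiplied by $\pm1$ or $\pm\mathsf j$.

Choose $K$ accepted points whose pairwise complex inner products have modulus below $1/2$, and output zero if there is no such choice. Any such choice represents each user once. Multiply by $\sqrt N$ and project onto the convex, $\mathcal G$-invariant set $\{\|\cdot\|\le C\sqrt K\}$. Finally, let $\eta\to0$ slowly. ∎

### B. Stability of the Pilot Observations

Let $\mathsf P_h$ be the joint law of the inputs and outputs of $m$ slots through a fixed channel $h$. We use three facts.

**(S1)** For the same inputs and noise, the outputs of channels $h$ and $h'$ have expected Hamming distance at most $Cm\|h-h'\|_{\sf F}$. Indeed, moving the mean of a sample by $\Delta$ changes its bin with probability at most $C|\Delta|$.

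**(S2)** Suppose $\|h\|\le C\sqrt K$ and $\mathsf P_h(\mathcal E)\ge e^{-o(Km)}$. Then $\mathsf P_h(\cdot\mid\mathcal E)$ and $\mathsf P_h$ have a coupling with expected Hamming distance $o(Km)$.

To prove this, recall Marton's inequality [16]: a law at relative entropy $D$ from a product law on $n$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{nD/2}$. Apply it to the inputs, and then to the outputs given the inputs. Finally, changing the inputs from $\mathbf X'$ to $\mathbf X$ changes at most $C\sqrt{Nm}\,\|\mathbf X-\mathbf X'\|_{\sf F}$ outputs on average.

**(S3)** If two such observations are coupled with expected Hamming distance $o(Km)$, then the conditional entropies of any discrete variable given each of them differ by $o(Km)$. This follows from Fano's inequality.

### C. The Posterior of the Labels Is Spread

Write $\mathbf H=\bar{\mathbf H}\Pi$, where $\bar{\mathbf H}$ is Gaussian and $\Pi$ is independent and uniform on $\mathcal G$. Let $\mathcal F_m$ consist of $\bar{\mathbf H}$ and the inputs and outputs of $m$ pilot slots. Put

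$$J_m=\mathsf H(\Pi\mid\mathcal F_m),\qquad\Delta_m=J_m-J_{m+1}.$$

The slots are i.i.d. given $(\bar{\mathbf H},\Pi)$, so $\Delta_m$ is nonincreasing. Also $\Delta_m\le KR_K$, because $\Pi\mathbf x$ is uniform on $\mathcal X^K$.

Let $\Pi_B$ denote the rows of $\Pi$ indexed by $B$. The next lemma shows that the posterior is spread, in a sense close to that of [17].

**Lemma 3.** *Suppose $c\log K\le m\le C\log K$ and $J_m\ge\theta K\log K$ for a fixed $\theta>0$. For every $\eta>0$, with probability tending to one, the posterior probability of the true $\Pi_B$ given $\mathcal F_m$ is at most $K^{-\theta|B|/2}$ for all $|B|\ge\eta K$.*

*Proof:* Let $e_B(h)$ be the conditional entropy of $\Pi_B$ given the pilot slots and $\bar{\mathbf H}=h$. By exchangeability of the columns of $\bar{\mathbf H}$ and Han's inequality,

$$\mathsf Ee_B(\bar{\mathbf H})\ge\frac{|B|}KJ_m\ge\theta|B|\log K.$$

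By (S1) and (S3), moving $h$ by $K^{3/4}$ in Frobenius norm changes $e_B(h)$ by $o(Km)$. Gaussian isoperimetry therefore puts $e_B(\bar{\mathbf H})$ within $o(Km)$ of its median outside an event of probability $e^{-cK^{3/2}}$. Since $0\le e_B\le\log|\mathcal G|$, the same holds for its mean. By a union bound, with probability tending to one, $h=\bar{\mathbf H}$ satisfies $\|h\|\le C\sqrt K$ and

$$e_B(h)\ge\theta|B|\log K-o(K\log K)\quad\text{for all }B.\tag{7}$$

Fix such an $h$ and a set $B$ with $|B|\ge\eta K$. Let $\mathcal E_B$ be the event that the claimed bound fails for $B$. With $\mathbf S=\Pi\mathbf X$, the posterior probability in question is

$$\sum_{g:\,g_B=\mathbf I_B}p(\widetilde{\mathbf Y}\mid h,g\mathbf S)\Big/\sum_{g\in\mathcal G}p(\widetilde{\mathbf Y}\mid h,g\mathbf S).$$

Thus $\mathcal E_B$ depends only on $(\mathbf S,\widetilde{\mathbf Y})$, which has law $\mathsf P_h$ and is independent of $\Pi$.

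Suppose $\mathsf P_h(\mathcal E_B)\ge3^{-K}=e^{-o(Km)}$. Conditionally on $\mathcal E_B$, the observations confine $\Pi_B$ to a list of size at most $K^{\theta|B|/2}$. Apply the coupling (S2) to $(\mathbf S,\widetilde{\mathbf Y})$, independently of $\Pi$, and then use (S3). This gives $e_B(h)\le\frac12\theta|B|\log K+o(Km)$, which contradicts (7). So $\mathsf P_h(\mathcal E_B)<3^{-K}$, and a union bound over $B$ finishes the proof. ∎

We may let $\eta=\eta_K\to0$ in Lemma 3, slowly enough that $\eta_K\log K\to\infty$.

### D. Spread Permutations Have Few Relative Cycles

Call a probability *negligible* if it is at most $e^{-CK}$ for every fixed $C$ and all large $K$.

**Lemma 4.** *Let $\mu=\mu_K$ be laws on permutations of $\{1,\dots,K\}$. Suppose that for every $\eta>0$ there is $c(\eta)>0$ such that, for large $K$, prescribing the values at any $\eta K$ or more points has $\mu$-probability at most $K^{-c(\eta)K}$. If $u,v\sim\mu$ are independent, then for every $\eta>0$ the probability that $u^{-1}v$ has at least $\eta K$ cycles is negligible.*

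*Proof:* Let $v,u_0,u_1,\dots$ be independent with law $\mu$, and put $\rho_a=u_a^{-1}v$. We prove by induction on $j$:

> $(A_j)$ For every $\eta>0$, the probability that $\rho_0^j$ and $\rho_1^j$ agree at $\eta K$ or more points is negligible.

For $j=1$, take a union bound over the agreement set of $u_0$ and $u_1$. Now let $j\ge2$, and suppose that the probability is at least $e^{-CK}$ along a subsequence, for some $\eta$. We will show that $v$ then has a short description on many points.

Choose $p\le\eta/40$ with $8jp<c(\eta/8)$. Then choose $r$ with $(1-p^{j-1})^{\eta r/4}\le p$. Put $\tau=\rho_0^j$ and $E_a=\{k:\rho_a^jk=\tau k\}$. By Jensen's inequality given $(v,u_0)$, with probability at least $e^{-CrK}$ all of $E_1,\dots,E_r$ have size at least $\eta K$.

Call $k$ *exceptional* if $\rho_a^ik=\rho_b^ik$ for some $1\le a<b\le r$ and $0<|i|<j$. By induction, outside a negligible event, at most $pK$ points are exceptional. We can therefore fix $u_1,\dots,u_r$ such that the set $\mathcal V$ of those $v$ having both properties, for some $u_0$, satisfies $\mu(\mathcal V)\ge e^{-CrK}/2$.

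Fix $v\in\mathcal V$ and such a $u_0$. For $0<|i|<j$, let $B_i$ be independent random sets, each containing each point independently with probability $p$. Let $B$ be their union.

*Forward step.* Call $k$ *readable* if, for some $a'$, we have $k\in E_{a'}$ and $\rho_{a'}^ik\in B_i$ for $1\le i<j$. In that case $\tau k$ can be computed from $v(k)$, $a'$, and $v|_B$, by applying $u_{a'}^{-1}$ and $v$ alternately.

A nonexceptional point lying in at least $\eta r/4$ of the sets $E_a$ is readable with probability at least $1-p$. Call $(k,a)$ *good* if $k\in E_a$ and $k$ is readable. By Markov's inequality, with probability at least $3/4$ the number of good pairs is at least $(3\eta/4-5p)rK\ge\eta rK/2$.

*Backward step.* Associate a good pair $(k,a)$ with the point $\ell=\rho_a^{j-1}k$. At least $\eta K/4$ points $\ell$ are then associated with $\eta r/4$ or more values of $a$. For each such association,

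$$v(k)=u_a\big(\rho_a^{-(j-2)}\ell\big),\qquad v(\ell)=u_a(\tau k).$$

Suppose that $\rho_a^{-i}\ell\in B_{-i}$ for $1\le i\le j-2$. Since $\rho_a^{-1}=v^{-1}u_a$, these points can be computed successively from $\ell$, $a$, and $v|_B$. This gives $v(k)$, then $\tau k$ by the forward step, and then $v(\ell)$. So $v(\ell)$ is determined by $\ell$, two indices $(a,a')$, and $v|_B$.

The sets $B_{-i}$ are independent of the forward step. Each nonexceptional one of these points $\ell$ is thus described with probability at least $1-p$. With conditional probability at least $3/4$, at least $(\eta/4-5p)K\ge\eta K/8$ points are described. Also $|B|\le8jpK$ with probability at least $3/4$. Some choice of the sets $B_i$ therefore has all these properties.

Consequently, every $v\in\mathcal V$ extends one of at most $2^KK^{8jpK}(r^2+1)^K$ partial maps, each defined on at least $\eta K/8$ points. This family depends only on $u_1,\dots,u_r$. Hence

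$$\mu(\mathcal V)\le e^{O(K)}K^{(8jp-c(\eta/8))K},$$

which is negligible. This contradiction proves $(A_j)$.

Finally, if $\rho$ has $\eta K$ cycles, then $\rho^j$ has at least $\eta K/2$ fixed points for $j=\lceil2/\eta\rceil!$. Suppose this has probability at least $e^{-CK}$. By Jensen's inequality given $v$, it holds for all of $\rho_1,\dots,\rho_r$, with $r=\lceil4/\eta\rceil$, with probability at least $e^{-CrK}$. By inclusion–exclusion, two of the fixed-point sets share at least $K/r^2$ points. This contradicts $(A_j)$. ∎

### E. The Label Entropy Vanishes at the Threshold

Assume the hypotheses of Lemma 3. Given $\mathcal F_m$, restrict the posterior to those $g\in\mathcal G$ that satisfy the bound of that lemma for all $|B|\ge\eta_KK$. With probability tending to one, the retained mass is $1-o(1)$. Forgetting phases multiplies probabilities by at most $4^K$, so Lemma 4 applies to the normalized restriction.

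For a fresh uniform $\mathbf x\in\mathcal X^K$, we have $\mathsf P(g\mathbf x=g'\mathbf x)\le M^{\mathrm{cyc}-K}$, where $\mathrm{cyc}$ counts the cycles of the relative permutation. Two independent draws from the restriction therefore give the same vector with probability at most $M^{-K}e^{o(K)}$. Shannon entropy is at least collision entropy, so $\mathbf s=\Pi\mathbf x$ satisfies

$$\mathsf H(\mathbf s\mid\mathbf x,\mathcal F_m)\ge K\log M-o(K).$$

For the output $\widetilde{\mathbf y}$ of this fresh slot, data processing gives

$$\Delta_m=KR_K-I(\widetilde{\mathbf y};\mathbf x,\mathcal F_m\mid\bar{\mathbf H})\ge KR_K-I(\mathbf s;\mathbf x,\mathcal F_m\mid\bar{\mathbf H})\ge KR_K-o(K).\tag{8}$$

Let $m_1=\lceil(\log K)/R_K\rceil$. We claim that

$$J_{m_1}=o(K\log K).\tag{9}$$

Otherwise (8) holds at $m_1$ along a subsequence, and by monotonicity it holds for all earlier slots. Then $J_{m_1}\le\log|\mathcal G|-m_1KR_K+o(K\log K)=o(K\log K)$, a contradiction.

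### F. Proof of Part (a)

Extra pilots can only help, so take $m=T_{\sf t}=\lfloor(1-\epsilon)(\log K)/R_K\rfloor$. Then $J_m\ge\log|\mathcal G|-mKR_K\ge\frac\epsilon2K\log K$ for large $K$.

By Lemma 3 and a union bound, an independent posterior sample $\Pi'$ agrees with $\Pi$ in $o(K)$ rows on average. A row in which they disagree contributes at most zero to $\operatorname{Re}\operatorname{tr}(\Pi^H\Pi')$. Thus $\bar\Pi=\mathsf E[\Pi\mid\mathcal F_m]$ satisfies $\mathsf E\|\bar\Pi\|_{\sf F}^2=o(K)$.

Reveal $\bar{\mathbf H}$ and $\mathbf S_{\sf d}=\Pi\mathbf X_{\sf d}$ to the receiver. Given $\bar{\mathbf H}$, the pair $(\mathbf S_{\sf d},\widetilde{\mathbf Y}_{\sf d})$ is independent of $\Pi$ and of the pilot slots. The posterior means of $\mathbf H$ and $\mathbf X_{\sf d}$ are therefore $\bar{\mathbf H}\bar\Pi$ and $\bar\Pi^H\mathbf S_{\sf d}$. Their expected squared norms are $o(K^2)$ and $o(KT_{\sf d})$. Both MSEs tend to one, even for this better-informed receiver.

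### G. Proof of Part (b)

Take $\widehat{\mathbf H}$ from Lemma 2. Now let $\Pi$ minimize $\|\mathbf H-\widehat{\mathbf H}g\|_{\sf F}$, with ties broken uniformly, and put $\bar{\mathbf H}=\mathbf H\Pi^{-1}$. The law of $(\mathbf H,\widetilde{\mathbf Y}_{\sf d})$ is invariant under $\mathbf H\mapsto\mathbf Hg$. Hence $\Pi$ is uniform and independent of $(\bar{\mathbf H},\widetilde{\mathbf Y}_{\sf d})$. The label entropy given $\bar{\mathbf H}=h$ depends only on the orbit $h\mathcal G$, so (9) still applies.

Let $\mathcal O$ consist of $\widetilde{\mathbf Y}_{\sf d}$ and the first $m_1$ pilot slots $(\mathbf X^{(1)},\widetilde{\mathbf Y}^{(1)})$. Then

$$\mathsf H(\Pi\mid\mathcal O)\le J_{m_1}+I\big(\bar{\mathbf H};\widetilde{\mathbf Y}^{(1)}\mid\widetilde{\mathbf Y}_{\sf d},\Pi,\mathbf X^{(1)}\big)\le J_{m_1}+\frac{m_1\mathsf E\|\bar{\mathbf H}-\widehat{\mathbf H}\|_{\sf F}^2}{K\sigma^2}=o(K\log K).$$

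The second inequality compares the outputs of $\bar{\mathbf H}$ with those of $\widehat{\mathbf H}$, using the relative entropy between Gaussians and data processing. By Markov's inequality, a list $\mathcal L(\mathcal O)\subset\mathcal G$ of size $e^{o(K\log K)}$ contains $\Pi$ with probability tending to one.

At least $m_2=\lfloor c\log K\rfloor$ pilots remain unused. From these, form $\Gamma=m_2^{-1}\sum_ty_tx_t^T$ in the real notation (2). For regular $\mathbf H$, (4) and (6) give $\|\mathsf E[\Gamma\mid\mathbf H]-\gamma A\|_{\sf F}=o(\sqrt K)$.

Fix a matrix $A'$ with $\|A'\|\le C$. A coupling with expected Hamming distance $o(Km_2)$ changes the mean of $\langle A',\Gamma\rangle$ by $o(K)$. Applying (S2) to each tail event shows that for every $\eta>0$ there is $c_\eta>0$ with

$$\mathsf P\big(|\langle A',\Gamma-\mathsf E[\Gamma\mid\mathbf H]\rangle|>\eta K\ \big|\ \mathbf H\big)\le e^{-c_\eta Km_2}.$$

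Let $A_g$ be the real form of $\widehat{\mathbf H}g/\sqrt K$. The unused pilots are independent of $\mathcal O$ given $\mathbf H$. A union bound therefore gives $\langle A_g,\Gamma\rangle=\gamma\langle A_g,A\rangle+o(K)$ uniformly over $g\in\mathcal L$, in probability.

Choose $\hat g\in\mathcal L$ to maximize $\langle A_g,\Gamma\rangle$. All $A_g$ have the same Frobenius norm, so

$$\|A_{\hat g}-A\|_{\sf F}^2\le\|A_\Pi-A\|_{\sf F}^2+o(K)=o(K)$$

in probability. Since $\|\widehat{\mathbf H}\|\le C\sqrt K$, the estimator $\widehat{\mathbf H}\hat g$ has vanishing MSE. So does the Bayes-optimal estimator.

Finally, let $\mathcal O'$ contain all observations except the data slot $t$. The result just proved applies to $\mathcal O'$, and hence

$$I(\mathbf x_t;\mathbf H\mid\widetilde{\mathbf y}_t,\mathcal O')\le I(\widetilde{\mathbf y}_t;\mathbf H\mid\mathbf x_t,\mathcal O')\le\frac{\mathsf E\|\mathbf H-\mathsf E[\mathbf H\mid\mathcal O']\|_{\sf F}^2}{K\sigma^2}=o(K).$$

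This is (3). ∎

## Appendix C: Proof of Proposition 2

The hypotheses give $K^{-1/2}\le\sqrt{K/T_{\sf d}}\ll q\ll P/K$. Put

$$q_s=2^sq,\qquad\lambda_s=\big(2^sq^2T_{\sf d}/K\big)^{1/4}.$$

Then $\lambda_0\to\infty$, $q_s^2n_s/K\ge c\lambda_s^4$, and $1/2<q_S\le1$.

Fix a regular $\mathbf H$ and a user $j$. Let $\mathcal D$ consist of the coordinate vectors, the rows of $A\tilde A^T$, and the columns $\tilde a_l$ with $l\ne j$. These vectors have bounded norm. By regularity and (4), there is a numerical constant $b_0\ge2$ such that $|d^T\tilde a_j|\le K^{-1/2+(b_0-1)\delta}$ for all $d\in\mathcal D$. Call $v$ *flat* if $|d^Tv|\le K^{-1/2+b_0\delta}$ for all $d\in\mathcal D$.

We show that, on entering step $s$, the iterate is flat and $b:=\tilde a_j^Tv\ge c_0\sqrt{q_s}$, for a small constant $c_0$.

*Induction step.* The batch is independent of $v$. Lemma 1(ii) and flatness give

$$r=|\kappa|b^3\tilde a_j+e+\xi,\qquad\|e\|\prec K^{-1},$$

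where $\xi$ is the centered sampling error. The terms with $l\ne j$ are included in $e$, since $\sum_{l\ne j}(v^T\tilde a_l)^6\prec K^{-2}$. Choose $\delta$ small relative to $\epsilon$. Then $n_s\le K^{2-\epsilon}$ implies $\|e\|\le n_s^{-1/2}$.

By (6), $\|d^T\xi\|_{L^p}\le C_p\|d\|n_s^{-1/2}$ for every fixed $d$. Outside an event of probability at most $C\lambda_s^{-2}+C/K$, Markov's inequality therefore gives

$$\|e+\xi\|\le\lambda_s\sqrt{K/n_s},\qquad|d^T(e+\xi)|\le K^\delta n_s^{-1/2}\quad\text{for all }d\in\mathcal D\cup\{\tilde a_j\}.\tag{10}$$

The induction hypothesis gives $b^3\sqrt{n_s/K}\ge cc_0^3\lambda_s^2\sqrt{q_s}$. In particular, $b^3\sqrt{n_s}\ge cc_0^3K^{1/4}\gg K^\delta$, so $\tilde a_j^Tr\ge cb^3$.

The normalizing denominator is thus at least $c\max(b^3,\sqrt{K/n_s})$. With (10), this shows that the next iterate is flat, with the same constant $b_0$. The denominator is also at most $Cb^3+\lambda_s\sqrt{K/n_s}$. The next overlap is therefore at least

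$$c\min\Big(1,\frac{b^3\sqrt{n_s/K}}{\lambda_s}\Big)\ge c\min\big(1,cc_0^3\lambda_s\sqrt{q_s}\big)\ge c_0\sqrt{2q_s},$$

for small $c_0$ and large $K$.

*Initialization.* By (6), the pilot correlator is $r=\tilde a_j+e+\xi$, and (10) holds with $P\ge\sqrt K$ in place of $n_s$. In place of $\lambda_s$, use any $\lambda\to\infty$ with $\lambda^2q\ll P/K$. The same argument shows that $v$ is flat and that $b\ge c\min(1,\sqrt{P/K}/\lambda)\ge c_0\sqrt q$.

*Last step.* At $s=S$, we have $b\ge c_0/\sqrt2$ and $\lambda_S\sqrt{K/n_S}\le C/\lambda_S\to0$. The final iterate is therefore $\tilde a_j/\|\tilde a_j\|+o(1)$ in norm. By (4), this is the normalized channel of user $j$, up to $o(1)$.

The total failure probability is $O(\lambda^{-2}+\lambda_0^{-2}+(S+1)/K)=o(1)$, uniformly in $j$. Each output has norm at most $\sqrt N$, so $\mathsf{mse}(\mathbf H)\to0$. ∎

## Appendix D: Proof of Proposition 3

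By adding pilots, we may assume $T_{\sf t}\ge\sqrt K$. The hypotheses then give

$$\vartheta:=\max\big(T_{\sf t}/K,\ T_{\sf t}^2T_{\sf d}/K^3\big)\le CK^{-\epsilon/2}.$$

Let $\xi$ be the real or imaginary part of an entry of $\mathbf H$ or $\mathbf X_{\sf d}$. It suffices to prove $\mathsf E[\xi f]\le o(1)\|f\|_{L^2}$ uniformly over $f$ of degree at most $D\le K^c$.

By Cauchy–Schwarz, events of probability $o(1)$ can be discarded. We condition on pilots with $\|\mathbf X_{\sf t}\|^2\le CK$ and normalize $\|f\|_{L^2}=1$.

### A. Reduction to Polynomials of Unquantized Samples

Let $\mathbf Z=\mathbf H\mathbf X/\sqrt K$. Some realization $\mathbf Z_0$ has all entries at most $\log K$ in modulus and satisfies $\mathsf E[f^2\mid\mathbf Z=\mathbf Z_0]\le2$. Given $\mathbf Z_0$, the ADC outputs are independent, and each bin has probability at least $e^{-C\log^2K}$. The Hoeffding decomposition under this product law gives

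$$f=\sum_{|B|\le D}f_B,\qquad\|f_B\|_\infty\le e^{CD\log^2K},$$

where $f_B$ depends only on the outputs indexed by $B$.

Split the noise into two independent halves, and let $\mathbf Y'$ be $\mathbf Z$ plus the first half. Averaging over the second half gives $\bar f(\mathbf Y')=\sum_B\bar f_B$, with $\mathsf E[\xi\bar f]=\mathsf E[\xi f]$ and $\|\bar f\|_{L^2}\le1$.

Given $\mathbf X$, the coordinates of $\mathbf Y'$ in $B$ are centered Gaussian, with covariance between $cI$ and $s^2I$, where $s^2=CD$. Their density is thus at most $(CD)^D$ times that of $\mathcal N(0,s^2I)$.

For this reference measure, $\bar f_B$ is the Ornstein–Uhlenbeck image of a function bounded by $\|f_B\|_\infty$. The correlation parameter is $s/\sqrt{s^2+\sigma^2/4}\le1-c/D$. Truncating the Hermite expansion at degree $d$ leaves an $L^2$ error of at most $e^{-cd/D}\|f_B\|_\infty$.

There are at most $K^{5D}$ sets $B$. So $\bar f$ is within $1/K$ in $L^2$ of a polynomial in $\mathbf Y'$ of degree $d=\lceil CD^2\log^2K\rceil$. It remains to treat such polynomials.

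### B. A Cumulant Bound

We use [12, Theorem 2.2] in generating-function form. Suppose a real vector $Z$ is observed in independent standard Gaussian noise. Write the formal series

$$G(\lambda)=\frac{\mathsf E[\xi e^{\lambda^TZ}]}{\mathsf E[e^{\lambda^TZ}]}=\sum_{r\ge0}\langle G_r,\lambda^{\otimes r}\rangle .$$

Then every polynomial $f$ of degree at most $d$ in the observation satisfies

$$\mathsf E[\xi f]^2\le\mathsf E[f^2]\sum_{r\le d}r!\,\|G_r\|_{\sf F}^2.\tag{11}$$

The cited theorem takes $\xi$ to be a function of $Z$. Replacing $\xi$ by $\mathsf E[\xi\mid Z]$ changes neither side. The tensors $G_r$ need not be symmetric, since symmetrization only reduces their norms.

Write $\mathbf H=\mathbf H_0\mathbf U$, with $\mathbf H_0$ Gaussian and $\mathbf U$ an independent Haar unitary matrix. Condition on $\mathbf H_0$ with $\|\mathbf H_0\|\le C\sqrt K$. After normalizing the noise,

$$\lambda^TZ=2\operatorname{Re}\sum_{t,k}\zeta_{tk}X_{kt},\qquad\zeta=\Xi^H\mathbf U,$$

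where $\Xi$ is the image of $\lambda$ under a linear map of bounded norm. We may bound the tensors in the variables $(\Xi,\bar\Xi)$ at the cost of a factor $C^r$.

Averaging over a data symbol gives $\exp(|\zeta_{tk}|^2+\psi(\zeta_{tk}))$. The series $\psi$ contains only monomials in $\zeta_{tk},\bar\zeta_{tk}$ of even degree $p\ge4$, with coefficients bounded by $C^p$. The sum $\sum_k|\zeta_{tk}|^2$ does not depend on $\mathbf U$, so it cancels in the ratio defining $G$. Therefore

$$G=\sum_{i\ge0}\frac1{i!}\operatorname{cum}_{\mathbf U}(\xi_{\mathbf U},\underbrace{V,\dots,V}_{i}),\qquad V=\sum_{t\text{ data},\,k}\psi(\zeta_{tk})+2\operatorname{Re}\sum_{t\text{ pilot},\,k}\zeta_{tk}X_{kt}.$$

For a channel entry, $\xi_{\mathbf U}$ is the real or imaginary part of an entry of $\mathbf H_0\mathbf U$. For a data entry, it is that of $\bar\zeta_{tk}+\partial_\zeta\psi(\zeta_{tk})$.

### C. Counting the Terms

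Expand each cumulant into monomials, and regard each factor of $\mathbf U$ or $\bar{\mathbf U}$ as a leg. A term consists of:

- a root with an odd number $p_0$ of legs;
- $a$ data vertices with even numbers $p_i\ge4$ of legs;
- $b$ pilot vertices with one leg each.

Only terms with $n$ factors of $\mathbf U$ and $n$ of $\bar{\mathbf U}$ survive. Define $e\ge0$ by $p_0+\sum_ip_i=1+4a+2e$. Then

$$n=(1+b)/2+2a+e.\tag{12}$$

For $n\le K$, the unitary integration formula [18, (1.1) and (1.7)] expresses a moment as a sum over two objects. The first is a matching $\tau$ of the $\mathbf U$-legs with the $\bar{\mathbf U}$-legs, which identifies column indices. The second is a word $(s_1\,t_1)\cdots(s_l\,t_l)$ of transpositions, with $s_i<t_i$ and $t_1\le\dots\le t_l\le n$. The weight is $K^{-n}(-K)^{-l}$, and the row indices are matched by the composition of $\tau$ with the word.

Such words on disjoint sets merge in exactly one way, and their weights multiply. Hence the cumulant is the same sum, restricted to terms in which $\tau$ and the word together connect all vertices; compare [19].

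Suppose the graph of $\tau$ has $\nu+1$ components. Let $\nu_1$ be the number of components that contain pilot vertices but not the root. Connectivity forces $l\ge\nu$. If $n^2\le K/2$, the total absolute weight of the words is at most $2K^{-n}(n^2/K)^\nu$.

For each word, the squared norm of the coefficient tensor is a product of the following factors.

- The row matching contributes at most $CK^n$. This includes the row of $\mathbf H_0$ at a channel root.
- The slot indices of the data vertices contribute $T_{\sf d}^a$.
- A component with neither pilots nor the root contributes $K^2$.
- The root component, if it has $b'$ pilot vertices, contributes at most $(CT_{\sf t})^{b'}$.
- Any other component has an even number $b'\ge2$ of pilot vertices. It contributes at most
$$\sum_{k,k'}\big|(\mathbf X_{\sf t}\mathbf X_{\sf t}^H)_{kk'}\big|^{b'}\le(CT_{\sf t})^{b'-2}\|\mathbf X_{\sf t}\mathbf X_{\sf t}^H\|_{\sf F}^2\le C^{b'}K^2T_{\sf t}^{b'-1}.$$

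After summing over the words, the squared norm for a given $\tau$ is at most

$$(Cn)^{Cn}K^{-n}T_{\sf d}^aT_{\sf t}^{b-\nu_1}.$$

A component with neither pilots nor the root has at least as many edges as vertices. Every other component has at most one edge fewer than it has vertices. Thus $n\ge a+b-\nu_1$, and (12) gives $b\le1+2a+2e+2\nu_1$. Since $T_{\sf t}\ge\sqrt K$,

$$K^{-n}T_{\sf d}^aT_{\sf t}^{b-\nu_1}\le\frac{T_{\sf t}}K\Big(\frac{T_{\sf t}^2T_{\sf d}}{K^3}\Big)^a\Big(\frac{T_{\sf t}}K\Big)^{2e+\nu_1}\le\vartheta^{1+a+e+\nu_1}\le\vartheta^{n/3}.$$

The last step uses $n\le1+3a+2e+\nu_1$.

For each $n$, there are at most $C^nn!$ choices of vertices and matching. Their degree in $\lambda$ is $2n-1$ for a channel root and $2n$ for a data root. The sum in (11) is therefore at most

$$\sum_{n=1}^d(Cn)^{Cn}\vartheta^{n/3}.$$

This tends to zero when $d\le K^{c'}$ for a sufficiently small $c'=c'(\epsilon)>0$. Taking $D\le K^{c'/3}$ completes the proof. ∎
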